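\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{\Large\bfseries
Distribution-free shrinkage estimation of a mean matrix under complex circular errors%
\thanks{{\it Mathematics Subject Classification.} Primary: 62H12, Secondary: 62C15, 62G05.
{\it Key words and phrases.} Stein phenomenon, circular symmetry, Efron--Morris estimator, spectral factorization, admissibility.}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
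\maketitle

\begin{abstract}\noindent
A complex mean matrix is to be estimated under squared error loss from $n$ independent observations. The errors are circularly symmetric with finite variance; their distributions are otherwise unknown and may all differ. An explicit estimator is shown to dominate the sample mean throughout this model whenever $n\ge3$ and the complex dimension is at least two, and both thresholds are sharp. For large sizes an Efron--Morris type estimator also dominates exactly, and for isotropic sub-Gaussian errors it asymptotically gains as much as the linear oracle. The real analogue is false: under independent centrally symmetric errors the sample mean cannot be improved in any dimension.
\end{abstract}

\section{Introduction}
The complex normal distribution of Goodman~\cite{Goodman} is the standard error model in signal processing. Lillest{\o}l~\cite{Lillestol} introduced Stein's method into this model, and Konno~\cite{Konno} obtained complex versions of the estimator of Efron and Morris~\cite{EM} and of other minimax estimators of a mean matrix. These results run parallel to the real theory. Complex noise is often far from normal, but it is commonly \emph{circular}: its distribution is unchanged on multiplication by a complex number of modulus one. See Picinbono~\cite{Picinbono}. We show that circularity alone produces the Stein phenomenon, and that at this level of generality the complex and real theories give opposite answers.

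The observations are $m\times p$ complex matrices
\begin{equation}\label{model}
 \begin{array}{l}
 X_i=\Xi+V_i,\qquad i=1,\ldots,n,\qquad V_1,\ldots,V_n\ \text{independent},\\[2pt]
 \E\|V_i\|^2<\infty,\qquad \omega V_i\stackrel{d}{=}V_i\ \text{ for every }\omega\in\C\text{ with }|\omega|=1,
 \end{array}
\end{equation}
where $\|\cdot\|$ is the Frobenius norm. Nothing else is known about the errors. They need not be identically distributed or have densities, and the entries of each $V_i$ may be arbitrarily dependent. An estimator $\widehat\Xi$ has the risk
\[
 \Risk(\widehat\Xi)=\E\|\widehat\Xi-\Xi\|^2,
\]
which depends on $\Xi$ and on the $n$ error distributions. The usual estimator is $Z=n^{-1}\sum_iX_i$.

There are three main results. First, regard the observations as vectors in $\C^{mp}$, and put
\[
 S=\frac1{n^2}\sum_i(X_i-Z)(X_i-Z)^*,\qquad
 \hat\kappa=\Tr S-\lambda_{\max}(S),\qquad \mu=1-\frac3n+\frac1{n^2}.
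\]
If $mp\ge2$ and $n\ge3$, then
\begin{equation}\label{JS}
 \widehat\Xi^{(JS)}=\Bigl(1-\frac{\mu^3\hat\kappa}{\hat\kappa+\|Z\|^2}\Bigr)Z
\end{equation}
dominates $Z$ in the whole model (\ref{model}) (Theorem~\ref{thm:JS}). Neither threshold can be lowered. Second, an estimator which shrinks the singular values of $Z$ dominates in the same sense once $m$ and $n$ exceed a constant multiple of $p\log(2p)$ (Theorem~\ref{thm:EM}). For isotropic sub-Gaussian errors it asymptotically gains as much as the linear oracle, so it adapts to low rank. Third, for real observations with independent errors symmetric about zero, no estimator improves on the sample mean, whatever the dimension and the sample size (Theorem~\ref{thm:real}).

Earlier finite-sample results for non-normal errors are mainly of two kinds. Those of the first kind use the error distribution, or numerical information about it such as moments or bounds on a Stein kernel. See James and Stein~\cite{JS}, Brown~\cite{Brown}, Shinozaki~\cite{Shinozaki}, Xu~\cite{Xu}, and Fathi {\it et al.}~\cite{Fathi}. Those of the second kind allow an unknown distribution, but take the whole sample to be jointly spherical or elliptical. See Cellier {\it et al.}~\cite{CFR}, Kubokawa and Srivastava~\cite{KS}, and Fourdrinier {\it et al.}~\cite{FSW}. This is also the robustness indicated in \cite[Remark 1]{Konno}. For independent observations, joint ellipticity forces normality. Squared error loss with normal errors of unknown covariance was treated by Berger {\it et al.}~\cite{BBBCG} and Gleser~\cite{Gleser}. We know of no earlier domination result for independent observations that assumes only a symmetry of the errors and allows arbitrary dependence among their coordinates.

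Several ingredients are classical. The form $c/(b+\|Z\|^2)$ is due to Stein~\cite{Stein}, and the roles of the trace and the largest eigenvalue go back to Bock~\cite{Bock}. Conditioning on the errors up to their symmetries is the device of Eaton and Efron~\cite{EE}. The proof of Theorem~\ref{thm:real} modifies the method of Blyth~\cite{Blyth}.

Section~\ref{prelim} gives notation and an identity which replaces integration by parts. Section~\ref{known} treats normal noise of known covariance disturbed by an unknown interference, where the complex and real cases already separate. Section~\ref{unknown} constructs the estimators for the model (\ref{model}). The Appendix contains the eigenvalue inequalities, moment bounds and lattice weights used in the proofs.

\section{Preliminaries: Notation and basic identities}\label{prelim}
\subsection{Notation}
The superscript $*$ denotes the conjugate transpose. Inequalities between Hermitian matrices refer to the Loewner order, and a scalar added to or compared with a matrix stands for that multiple of the identity $I$. For $H\ge0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we put
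\[
 \tau_r(H)=\sum_{j>r}\lambda_j .
\]
The eigenvalues of $\Xi^*\Xi$ are $\sigma_1^2,\ldots,\sigma_p^2$, and $P$ is the orthogonal projection of $\C^m$ onto the orthogonal complement of the column space of $\Xi$. We write $\TT$ for the unit circle, $\oint$ for the average over $\TT$, and $\one$ for the $n$-vector of ones. The letter $C$ denotes constants that may change from line to line.

\subsection{A substitute for the Stein identity}
Fix $\Xi,V\in\C^{m\times p}$ and $b>0$. For $\omega\in\TT$ put
\[
 Z_\omega=\Xi+\omega V,\qquad W_\omega=Z_\omega^*Z_\omega+b,\qquad
 A=\Xi^*\Xi+b,\qquad M=\oint W_\omega^{-1}.
\]
The next lemma is a quantitative form of the familiar fact that $\log\det(Z^*Z+b)$ is plurisubharmonic in $Z$.

\begin{lem}\label{circle}
There are $p\times p$ matrices $T$ and $N=N^*$ such that
\begin{equation}\label{NM}
 N\ge V^*PV+bT^*T,\qquad M=(A+N)^{-1}+TMT^*,
\end{equation}
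and
\begin{equation}\label{identity}
 \oint\Tr\{(Z_\omega W_\omega^{-1})^*\omega V\}=\Tr(NM)\ge0 .
\end{equation}
\end{lem}
\begin{proof}
We use the matrix Fej\'er--Riesz theorem (see Rosenblum~\cite{Rosenblum}): a matrix trigonometric polynomial of degree at most one which is positive definite on $\TT$ equals $F(\omega)^*F(\omega)$, where $F(z)=F_0+zF_1$ is nonsingular for $|z|\le1$. Apply it to $W_\omega$, and put $H=F_0^*F_0$ and $T=F_0^{-1}F_1$. Then
\[
 W_\omega=(I+\omega T)^*H(I+\omega T),
\]
and the spectral radius of $T$ is less than one. Put $N=H-A$. Comparison of coefficients gives
\[
 \Xi^*V=HT,\qquad V^*V=N+T^*HT .
\]
Since $\Xi^*\Xi=H-N-b$, it follows that $(V-\Xi T)^*(V-\Xi T)=N-T^*(N+b)T$. Hence $N=R+T^*NT$, where
\[
 R=(V-\Xi T)^*(V-\Xi T)+bT^*T\ge V^*PV+bT^*T .
\]
Iteration gives $N=\sum_{j\ge0}(T^*)^jRT^j\ge R$. Expanding $(I+\omega T)^{-1}$ in powers of $\omega$ gives $M=\sum_{j\ge0}T^jH^{-1}(T^*)^j$. This proves (\ref{NM}). Finally, $Z_\omega^*\omega V=(I+\omega T)^*H\omega T+N$, so that
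\[
 W_\omega^{-1}Z_\omega^*\omega V=(I+\omega T)^{-1}\omega T+W_\omega^{-1}N .
\]
The first term on the right contains only positive powers of $\omega$, and its average is zero.
\end{proof}

For $c>0$, define the average reduction of the loss on the circle by
\begin{equation}\label{Gamma}
 \Gamma=\oint\bigl\{\|V\|^2-\|Z_\omega-cZ_\omega W_\omega^{-1}-\Xi\|^2\bigr\}.
\end{equation}

\begin{lem}\label{gain}
{\rm(i)} If $V^*PV\ge y$ for a scalar $y\ge0$, and $c\le2(b+y)$, then
\[
 \Gamma\ge\sum_{j=1}^p\frac{c(2y-c)}{\sigma_j^2+b+y}.
\]
{\rm(ii)} For all $b,c>0$ we have $\Gamma\ge-2(1+\|V\|^2/b)\sum_{j=1}^pc^2/(\sigma_j^2+b)$.
\end{lem}
\begin{proof}
By (\ref{identity}) and $\|Z_\omega W_\omega^{-1}\|^2\le\Tr W_\omega^{-1}$, we have
\begin{equation}\label{G1}
 \Gamma\ge c\Tr\{(2N-c)M\}.
\end{equation}
Put $H=A+N$, so that $H^{-1}\le(A+y)^{-1}$. If $2y\le c$, then (\ref{NM}) gives
\[
 \Tr\{(2N-c)M\}\ge(2y-c)\Tr H^{-1}+(2y+2b-c)\Tr(T^*TM)
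 \ge(2y-c)\Tr(A+y)^{-1}.
\]
If $2y>c$, then $2N-c\ge0$, and $M\ge H^{-1}$ gives
\[
 \Tr\{(2N-c)M\}\ge2p-\Tr\{(2A+c)H^{-1}\}\ge(2y-c)\Tr(A+y)^{-1}.
\]
This proves (i). For (ii), note that $A\le2Z_\omega^*Z_\omega+2\|V\|^2+b\le2(1+\|V\|^2/b)W_\omega$, and that $\Gamma\ge-c^2\Tr M$ by (\ref{G1}).
\end{proof}

The bound in (i) does not involve the part of $V$ in the column space of $\Xi$, however large that part may be. This is the property that fails when $\TT$ is replaced by $\{-1,1\}$.

\section{Known covariance case}\label{known}
In this section the error is a standard normal noise plus an independent interference of unknown distribution.

\subsection{The Efron--Morris estimator under interference}
\begin{pro}\label{pro:known}
Let $m>p$ and $Z=\Xi+U+J$, where $U$ has independent standard complex normal entries, and $J$ is circular, square integrable and independent of $U$. For $0<c<2(m-p)$, the estimator $Z\{I-c(Z^*Z)^{-1}\}$ has strictly smaller risk than $Z$.
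\end{pro}
\begin{proof}
Put $G=Z(Z^*Z)^{-1}$. The reciprocal of a diagonal entry of $(Z^*Z)^{-1}$ is the squared distance of one column of $Z$ from the span of the others. It is stochastically at least a gamma variable of shape $m-p+1$, so $\E\|G\|^2\le p/(m-p)$. The reduction in risk is
\[
 \E\{2c\,{\rm Re}\Tr(G^*U)-c^2\|G\|^2\}+2c\,\E\,{\rm Re}\Tr(G^*J).
\]
The first expectation equals $c\{2(m-p)-c\}\E\Tr(Z^*Z)^{-1}$, by the unbiased risk estimate in \cite[Lemma 3]{Konno} applied conditionally on $J$. The second is nonnegative. To see this, replace $J$ by $\omega J$, apply (\ref{identity}) with $(\Xi+U,J)$ in place of $(\Xi,V)$, and let $b\downarrow0$ by dominated convergence.
\end{proof}

\subsection{The real version}
The real numbers of modulus one are $\pm1$, so the real counterpart of circularity is central symmetry. Consider the observations in $\R^d$
\begin{equation}\label{real}
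 Y_i=\theta+\epsilon_iv_i+U_i,\qquad i=1,\ldots,n,
\end{equation}
where the $\epsilon_i$ are uniform signs, $U_i\sim N_d(0,I)$, all these variables are independent, and $\theta,v_1,\ldots,v_n\in\R^d$ are unknown. In this subsection a bar denotes an average over $i$.

\begin{thm}\label{thm:real}
Let $n,d\ge1$. If an estimator $\delta$ satisfies $\E\|\delta-\theta\|^2\le\E\|\bar Y-\theta\|^2$ for all $\theta,v_1,\ldots,v_n$ in {\rm(\ref{real})}, then $\delta=\bar Y$ Lebesgue almost everywhere. In particular, $\bar Y$ is admissible in the model of all independent centrally symmetric errors with densities and finite variances.
\end{thm}

The proof uses a prior under which the observations lie near the points of a lattice with a large spacing $L$. The Bayes regret of $\bar Y$ stays bounded as $L\to\infty$, while a perturbation of the prior of order $1/L$ detects any bias of $\delta$.

\begin{proof}
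Put $g=\delta-\bar Y$ and $\eta(a)=\E g(a+U_1,\ldots,a+U_n)$. Fix $a\in\R^d$, a unit vector $e\in\R^d$, a real number $\lambda$, and $L\ge\max(1,2|\lambda|)$. Here the constants $C$ depend only on $n$ and $d$.

{\it Step 1: the prior.} Take $w_0,w_1$ and $(\beta_j)$ from Lemma~\ref{lattice} in the Appendix. For $(t,\nu)\in\ZZ\times\ZZ^n$ put
\[
 w(t,\nu)=\varphi(t)w_0(\nu)+\frac\lambda L\,w_1(t,\nu),\qquad
 \varphi(t)=\frac1{1+t^2/L^4}.
\]
Then $\frac12\varphi w_0\le w\le\frac32\varphi w_0$, so $w$ is a finite positive measure. Draw $(t,\nu)$ with probabilities proportional to $w$, and independently draw $\ell\sim N_d(Le,L^2I)$. Set
\[
 k=t\one+\nu,\qquad \theta=a+t\ell,\qquad Y_i=a+k_i\ell+U_i .
\]
Since $w$ is even in each $\nu_i$, the data follow (\ref{real}) with $v_i=|\nu_i|\ell$, conditionally on $t$, $\ell$ and the $|\nu_i|$. Also $\bar Y-\theta=(\bar k-t)\ell+\bar U$. Let $\E_k$ be the expectation over $\ell$ and the $U_i$ for fixed $k$, and put
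\[
 \gamma_k^2=\E_k\|g\|^2,\qquad M(k)=\sum_tw(t,k-t\one),\qquad
 h(k)=\sum_t(\bar k-t)w(t,k-t\one).
\]
The integrated risk of $\bar Y$ is finite, and hence so is that of $\delta$. Thus $\sum_kM(k)\gamma_k^2<\infty$, and the sums below converge absolutely. Integrating the assumed inequality gives
\begin{equation}\label{bayes}
 \sum_k\bigl[M(k)\{\gamma_k^2+2\E_k\langle g,\bar U\rangle\}+2h(k)\E_k\langle g,\ell\rangle\bigr]\le0 .
\end{equation}

{\it Step 2: the normal term.} For fixed $k$, each of the $d$ coordinates of the sample is a normal $n$-vector with covariance $I+L^2kk'$. Normal regression gives
\[
 \rho_k:=\E_k\bigl\|\E_k(\bar U\mid Y_1,\ldots,Y_n)\bigr\|^2
 =\frac d{n^2}\one'(I+L^2kk')^{-1}\one
 =\frac dn\,\frac{1+L^2\|k-\bar k\one\|^2}{1+L^2\|k\|^2}.
\]
This is nonincreasing in $L$. For $k=t\one+\nu$ we have $\|k-\bar k\one\|\le\|\nu\|$ and $1+t^2\le2(1+\|k\|^2)(1+\|\nu\|^2)$. Therefore $\rho_k\le2d(1+\|\nu\|^2)^2/(1+t^2)$, and
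\begin{equation}\label{rho}
 |\E_k\langle g,\bar U\rangle|\le\gamma_k\sqrt{\rho_k},\qquad\sum_kM(k)\rho_k\le C .
\end{equation}

{\it Step 3: the lattice term.} By Lemma~\ref{lattice}, $h(k)=h_0(k)+\lambda\beta_j/L$ if $k=j\one$, and $h(k)=h_0(k)$ if $k$ is not a multiple of $\one$, where
\[
 h_0(k)=\sum_t(\bar k-t)w_0(k-t\one)\{\varphi(t)-\varphi(\bar k)\}.
\]
Direct calculation gives $|\varphi(t+x)/\varphi(t)-1|\le(|x|+x^2)/L^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{h0}
 \sum_k\frac{h_0(k)^2}{M(k)}\le\frac2{L^4}\sum_t\varphi(t)\sum_\nu w_0(\nu)(1+\|\nu\|)^6\le\frac C{L^2}.
\end{equation}
Moreover, $|\E_k\langle g,\ell\rangle|\le\gamma_kL\sqrt{d+1}$, and
\[
 M(k)(\gamma_k^2-2\gamma_k\sqrt{\rho_k})-2|h_0(k)|\gamma_kL\sqrt{d+1}
 \ge-2M(k)\rho_k-2(d+1)L^2\frac{h_0(k)^2}{M(k)} .
\]
Combining (\ref{bayes})--(\ref{h0}), we obtain
\begin{equation}\label{key}
 \frac\lambda L\sum_{j\in\ZZ}\beta_j\E_{j\one}\langle g,\ell\rangle\le C .
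\end{equation}

{\it Step 4: conclusion.} Under $\E_{j\one}$ and given $\ell$, the data follow (\ref{real}) with mean $a+j\ell$ and all $v_i=0$. The assumption therefore gives $\gamma_{j\one}^2\le2\gamma_{j\one}\sqrt{\rho_{j\one}}$. For $j\ne0$ we have $\rho_{j\one}\le d/L^2$, and hence $|\E_{j\one}\langle g,\ell\rangle|\le2(d+1)$. For $j=0$ the data are independent of $\ell$, and $\E_0\langle g,\ell\rangle=L\langle\eta(a),e\rangle$. Letting $L\to\infty$ in (\ref{key}) gives $\lambda\beta_0\langle\eta(a),e\rangle\le C$. Since $\lambda$, $e$ and $a$ are arbitrary and $\beta_0>0$, we conclude that $\eta\equiv0$.

Now take $\theta=0$ and all $v_i=0$. Differentiation of the normal density gives $n\E\langle g,\bar U\rangle={\rm div}\,\eta(0)=0$. The assumed inequality becomes $\E\|g\|^2\le0$, so $g=0$ almost everywhere.
\end{proof}

\section{Unknown distribution case}\label{unknown}
\subsection{Risk bound for a class of estimators}
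We return to the model (\ref{model}). For an integer $r\ge p$, put
\begin{equation}\label{kappa}
 \hat\kappa_r=\min_{a\in\C^p,\,\|a\|=1}\tau_r\Bigl(\frac1{n^2}\sum_i(X_i-Z)aa^*(X_i-Z)^*\Bigr),
 \qquad \hat s=\frac1{n^2}\sum_i\|X_i-Z\|^2 .
\end{equation}
Let $\kappa_r$ and $s$ be the unobservable quantities obtained on replacing $X_i-Z$ by $V_i$. Clearly $\hat\kappa_r\le\hat s\le s$. We study the estimators
\begin{equation}\label{class}
 \widehat\Xi=Z\{I-c(Z^*Z+b)^{-1}\},
\end{equation}
where $b$ and $c$ are positive functions of $(\hat\kappa_r,\hat s)$, with the convention that $\widehat\Xi=Z$ when $\hat\kappa_r=0$. For standard normal errors, $n\hat\kappa_p$ converges as $n\to\infty$ to $m-p$, the constant of the complex Efron--Morris estimator. In both of our choices, $c^2/b$ is at most a constant times $s$, so the risks are finite.

Let $\omega_0,\omega_1,\ldots,\omega_n$ be independent and uniform on $\TT$, and independent of the errors. Replacing each $V_i$ by $\omega_0\omega_iV_i$ does not change the distribution of the data. The statistics (\ref{kappa}) then depend on neither $\omega_0$ nor $\Xi$. From now on, write $\omega=(\omega_1,\ldots,\omega_n)'$, and let $\E_\omega$ and $\PP_\omega$ refer to $\omega$ with $V_1,\ldots,V_n$ fixed. Averaging first over $\omega_0$, we get
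\begin{equation}\label{riskdiff}
 \Risk(Z)-\Risk(\widehat\Xi)=\E[\E_\omega\Gamma].
\end{equation}
Here $\Gamma$ is given by (\ref{Gamma}) with $V=n^{-1}\sum_i\omega_iV_i$, and $b$ and $c$ are computed from the residuals $\omega_iV_i-V$.

To apply Lemma~\ref{gain}, we compare both $\hat\kappa_r$ and $V^*PV$ with $\kappa_r$, which does not depend on the phases. Define the $m\times n$ matrix $B_a=n^{-1}(V_1a,\ldots,V_na)$, so that $\kappa_r=\min_a\tau_r(B_a^*B_a)$. Minima and maxima over $a$ are always over unit vectors. Section~\ref{a1} attaches to each $H\ge0$ of rank at least $k$ a matrix $\Pi_k(H)$ with $0\le\Pi_k(H)\le I$ and trace $k$.

\begin{lem}\label{compare}
We always have $\hat\kappa_r\le\kappa_r$. If $\kappa_r>0$ and $k=r-p+1$, then
\[
 \hat\kappa_r\ge(1-\zeta)\kappa_r,\qquad V^*PV\ge u\kappa_r,
\]
where
\[
 \zeta=\max_a\frac{\omega^*\Pi_{r+1}(B_a^*B_a)\omega}n\in[0,1],\qquad
 u=\min_a\frac{\omega^*\Pi_k(B_a^*PB_a)\omega}k\ge0 .
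\]
\end{lem}
\begin{proof}
Put $Q=I-\omega\omega^*/n$. Since $Va=B_a\omega$, the matrix inside $\tau_r$ in (\ref{kappa}) is $B_aQB_a^*$. It has the same nonzero eigenvalues as $QB_a^*B_aQ$. Interlacing gives $\hat\kappa_r\le\kappa_r$, and Lemma~\ref{eigen}(iii) gives the lower bound.

Next, $B_a^*B_a-B_a^*PB_a$ has rank at most $p$. By Weyl's inequality, $\tau_{k-1}(B_a^*PB_a)\ge\tau_r(B_a^*B_a)\ge\kappa_r$. Now apply Lemma~\ref{eigen}(ii) to $a^*V^*PVa=\omega^*B_a^*PB_a\omega$.
\end{proof}

\subsection{Alternative estimators}
Stacking the columns of the observations preserves the model and the loss. So the existence of a dominating estimator need only be decided for $p=1$, where $\hat\kappa_1$ is the statistic $\hat\kappa$ in (\ref{JS}). The integrands in the next two theorems are taken to be zero when $\kappa=0$.

\begin{thm}\label{thm:JS}
Let $p=1$, $m\ge2$ and $n\ge3$, and put $\kappa=\kappa_1$. For every $\Xi$ and all error distributions in {\rm(\ref{model})}, the estimator {\rm(\ref{JS})} satisfies
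\[
 \Risk(Z)-\Risk(\widehat\Xi^{(JS)})\ge\mu^5\,
 \E\left[\frac{\kappa^2\{\|\Xi\|^2+(1-\mu)\kappa\}}{(\|\Xi\|^2+\kappa)(\|\Xi\|^2+3\kappa)}\right]\ge0 .
\]
The improvement is strict at every $\Xi$, unless $V_1,\ldots,V_n$ almost surely span a complex subspace of dimension at most one.
\end{thm}
\begin{proof}
Fix $V_1,\ldots,V_n$. If $\kappa=0$, then $\hat\kappa=0$ and $\Gamma=0$. Otherwise rescale so that $\kappa=1$. In Lemma~\ref{compare} we have $r=k=1$ and
\[
 u=\omega^*\Pi_1\omega,\qquad w:=1-\zeta=1-\omega^*\Pi_2\omega/n,\qquad 0\le w\le\hat\kappa\le1,
\]
with fixed matrices $0\le\Pi_j\le I$ of trace $j$.

For Hermitian $F$ and $G$, expansion in the phases gives
\[
 \E_\omega[(\omega^*F\omega)(\omega^*G\omega)]=\Tr F\Tr G+\Tr\{(F-{\rm diag}\,F)G\}.
\]
Hence $\E_\omega u^2\le2$. Every positive semidefinite $n\times n$ matrix is at most $n$ times its diagonal, so $\Pi_2-{\rm diag}\,\Pi_2\le(1-1/n)\Pi_2\le1-1/n$. It follows that
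\[
 \E_\omega(wu)\ge1-\frac{3-1/n}n=\mu>0 .
\]
Put $t=\|\Xi\|^2+1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
 \E_\omega\frac{wu}{t+u}\ge\frac{\{\E_\omega(wu)\}^2}{t\,\E_\omega(wu)+2}\ge\frac{\mu^2}{t\mu+2}.
\end{equation}

Apply Lemma~\ref{gain}(i) with $b=\hat\kappa$, $c=\alpha\hat\kappa$, $\alpha=\mu^3$ and $y=u$. The ratio $(2u-\alpha x)/(t-1+x+u)$ is nonincreasing in $x>0$. Therefore
\[
 \Gamma\ge\alpha\hat\kappa\,\frac{2u-\alpha}{t+u}
 =\frac\alpha t\Bigl\{(2t+\alpha)\frac{\hat\kappa u}{t+u}-\alpha\hat\kappa\Bigr\}
 \ge\frac\alpha t\Bigl\{(2t+\alpha)\frac{wu}{t+u}-\alpha\Bigr\},
\]
and this also holds when $\hat\kappa=0$. By (\ref{CS}),
\[
 \E_\omega\Gamma\ge\frac{\mu^3}t\Bigl\{\frac{(2t+\mu^3)\mu^2}{t\mu+2}-\mu^3\Bigr\}
 =\frac{\mu^5(2-\mu^2)(t-\mu)}{t(t\mu+2)}\ge\frac{\mu^5(t-\mu)}{t(t+2)}.
\]
Restore the scale and use (\ref{riskdiff}). Finally, $\kappa>0$ exactly when the errors span at least two dimensions.
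\end{proof}

\begin{pro}\label{pro:sharp}
If $mp=1$ or $n\le2$, then every estimator whose risk is at most that of $Z$ throughout {\rm(\ref{model})} equals $Z$ Lebesgue almost everywhere.
\end{pro}
\begin{proof}
For matrices $A$ and $B\ne0$, consider the submodel $X_i=A+z_iB$, where the $z_i$ are independent complex normal variables with unit variance and a common unknown mean. The sample mean is admissible for a normal mean in $\R^2$ (Stein~\cite{Stein}). By strict convexity of the loss, every estimator of that mean with no larger risk equals it almost everywhere. So the projection of our estimator onto the line $A+\C B$ equals $Z$, and then the orthogonal component must vanish, for almost all $(z_1,\ldots,z_n)$. This settles the case $mp=1$. If $n\le2$ and the $z_i$ are distinct, the linear map $(A,B)\mapsto(A+z_iB)_{i\le n}$ is onto the sample space, and Fubini's theorem completes the proof.
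\end{proof}

\begin{remark}
Theorem~\ref{thm:real} shows that the real version of Theorem~\ref{thm:JS} is false for every estimator. Its proof uses errors that are not identically distributed. We do not decide whether the real sample mean is admissible for identically distributed symmetric errors, but the real version of (\ref{JS}) fails even there. Indeed, in (\ref{real}) take $v_i=Le$ and $\theta=a-Le$, with $\langle\eta(a),e\rangle>0$. The event that all signs are positive contributes $2^{1-n}L\langle\eta(a),e\rangle+O(1)$ to the excess risk. For the other sign patterns, $\bar Y$ is of order $L$ and $\hat\kappa\le\sum_i\|U_i\|^2$, so they contribute $O(1)$. The excess risk is thus unbounded as $L\to\infty$.
\end{remark}

We now shrink the singular values. For an integer $k\ge2$, let $\widehat\Xi^{(EM)}$ be the estimator (\ref{class}) with
\[
 r=k+p-1,\qquad c=\hat\kappa_r,\qquad b=\min(\hat\kappa_r/2,\ \hat s/k).
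\]

\begin{thm}\label{thm:EM}
There is an absolute constant $C_0$ with the following property. Suppose that
\[
 \varepsilon:=C_0\Bigl(\sqrt{\frac{p\log k}k}+\frac kn\Bigr)<1,
\]
and put $\kappa=\kappa_r$. Then, for every $\Xi$ and all error distributions in {\rm(\ref{model})},
\[
 \Risk(Z)-\Risk(\widehat\Xi^{(EM)})\ge(1-\varepsilon)\,
 \E\left[\sum_{j=1}^p\frac{\kappa^2}{\sigma_j^2+\kappa+\min(\kappa/2,\,s/k)}\right]\ge0 .
\]
The improvement is strict at every $\Xi$ if $\PP(\kappa>0)>0$. This holds for standard normal errors when $\min(m,n)\ge r+p$.
\end{thm}
\begin{proof}
Fix $V_1,\ldots,V_n$. As before we may assume that $\kappa>0$. Let $\Psi$ be the sum inside the expectation. In this proof all constants are absolute. By taking $C_0$ large, we may assume that $n\ge10$ and that $p\log k/k$ is as small as we please.

With $u$ and $\zeta$ as in Lemma~\ref{compare}, put $\xi=\max(1-u,0)$, $y=(1-\xi)\kappa$ and $q=\lceil3p\log k\rceil$. Apply Lemma~\ref{uniform} to $PB_a$ with the integer $k$, and to $B_a$ with the integer $r+1\le2k$. Together with Markov's inequality, it gives
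\begin{equation}\label{bounds}
 \E_\omega\xi\le5\sqrt{q/k},\qquad \E_\omega\zeta\le\frac{7k}n,\qquad
 \PP_\omega(\xi>1/2)\le\bigl(10\sqrt{q/k}\bigr)^{2q}\le e^{-2q}\le k^{-6}.
\end{equation}

Suppose first that $\xi\le1/2$. Then $(1-\zeta)\kappa\le c\le\kappa\le2y$ and $b\le\min(\kappa/2,s/k)$. Lemma~\ref{gain}(i) gives
\[
 \Gamma\ge(1-\zeta)(1-2\xi)\Psi\ge(1-\zeta-2\xi)\Psi .
\]
This remains true if $c=0$, since then $\zeta=1$.

Suppose next that $\xi>1/2$ and $c>0$. We have $\sum_jc^2/(\sigma_j^2+c)\le\sum_j\kappa^2/(\sigma_j^2+\kappa)\le3\Psi/2$. If $b=c/2$, then Lemma~\ref{gain}(i) with $y=0$ gives $\Gamma\ge-3\Psi$. Otherwise $b=\hat s/k\ge c/k$, and Lemma~\ref{gain}(ii) gives $\Gamma\ge-3k(1+kF)\Psi$, where $F=\|V\|^2/\hat s$. Set $F=0$ when $\hat s=0$. Then, in every case,
\[
 \Gamma\ge\bigl\{1-\zeta-2\xi-3k^2(1+F)1_{\{\xi>1/2\}}\bigr\}\Psi .
\]
By Lemma~\ref{student}, (\ref{bounds}) and the Cauchy--Schwarz inequality, $3k^2\E_\omega[(1+F)1_{\{\xi>1/2\}}]\le C/k$. Hence $\E_\omega\Gamma\ge(1-\varepsilon)\Psi$ if $C_0$ is large enough, and (\ref{riskdiff}) gives the risk bound.

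For the last assertion, choose $V_1,\ldots,V_{r+1}$ so that $V_ia$ contains $a$ in positions $i,\ldots,i+p-1$ and zeros elsewhere. These $r+1$ vectors are linearly independent for every $a\ne0$, so $\kappa>0$. By continuity, $\kappa>0$ on an open set of errors.
\end{proof}

Suppose that the entries of each $V_i$ are uncorrelated with unit variance, and put $v=m/n$. Then $\Risk(Z)=pv$, and $\Risk(ZB)=\|\Xi(B-I)\|^2+v\|B\|^2$ for a nonrandom $p\times p$ matrix $B$. The linear oracle, which chooses $B$ with knowledge of $\Xi$, therefore gains
\[
 \Delta(\Xi)=\Risk(Z)-\min_B\Risk(ZB)=\sum_{j=1}^p\frac{v^2}{\sigma_j^2+v}.
\]

\begin{cor}\label{cor:oracle}
Fix $K>0$. Assume, in addition to {\rm(\ref{model})}, that
\[
 \E|\Tr(D^*V_i)|^2=1,\qquad \E\exp\{|\Tr(D^*V_i)|^2/K\}\le2
\]
for all $i$ and all $D\in\C^{m\times p}$ with $\|D\|=1$. If $p\log k/k\to0$ and $k/\min(m,n)\to0$, then
\[
 \Risk(Z)-\Risk(\widehat\Xi^{(EM)})\ge\{1-o(1)\}\Delta(\Xi)
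\]
uniformly in $\Xi$. In particular, $\Risk(\widehat\Xi^{(EM)})/\Risk(Z)\to0$ uniformly over matrices of rank $o(p)$. A suitable $k$ exists whenever $p\log(2p)=o(\min(m,n))$.
\end{cor}
\begin{proof}
With $a\in\C^p$ and $x\in\C^m$ ranging over unit vectors,
\[
 n^2\kappa_r\ge\min_a\sum_i\|V_ia\|^2-r\max_{a,x}\sum_i|x^*V_ia|^2 .
\]
The variables $\|V_ia\|^2/m$ and $|x^*V_ia|^2$ have mean one and sub-exponential norm at most $K$. Bernstein's inequality \cite[Theorem 2.8.1]{Vershynin} states that an average of $n$ independent such variables deviates from one by more than $t$ with probability at most $2\exp\{-c_Kn\min(t,t^2)\}$, where $c_K>0$. Apply it on $1/4$-nets of the two spheres, which have at most $9^{2p}$ and $9^{2m}$ points. Passing from the nets to the spheres changes the norm of a Hermitian or sesquilinear map by at most a factor two. Hence the minimum is $mn\{1+o_P(1)\}$ and the maximum is $O_P(n+m+p)$. Thus $\kappa_r\ge\{1-o_P(1)\}v$. Also $\E s=pv$, so $s/k=o_P(v)$. These statements do not involve $\Xi$, and the result follows from Theorem~\ref{thm:EM}.
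\end{proof}

\begin{remark}
The extra assumptions in Corollary~\ref{cor:oracle} serve only to evaluate the gain; domination does not depend on them. The constant $C_0$ given by the proof is large, but it does not enter the estimator. Theorems~\ref{thm:JS} and~\ref{thm:EM} extend to any known positive definite Hermitian quadratic loss by a linear transformation of the data. They make no claim about the loss in \cite{Konno}, which is weighted by an unknown covariance matrix.
\end{remark}

\appendix
\section{Appendix}
Sections~\ref{a1} and~\ref{a2} contain the results used in Section~\ref{unknown}. Section~\ref{a3} constructs the weights used in Theorem~\ref{thm:real}.

\subsection{Eigenvalue inequalities}\label{a1}
Let $H\ge0$ be an $n\times n$ matrix of rank at least $k\ge1$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$. Let $e_l=e_l(H)$ be their $l$-th elementary symmetric function. Superscripts in parentheses indicate omitted eigenvalues. Define $\Pi_k(H)$ to have the same eigenvectors as $H$, and the eigenvalues
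\[
 \pi_j=\lambda_je_{k-1}^{(j)}/e_k .
\]
The comparison of $e_k/e_{k-1}$ with a tail sum, used below, is familiar from volume sampling; see Deshpande {\it et al.}~\cite{DRVW}.

\begin{lem}\label{eigen}
Write $\Pi=\Pi_k(H)$ and $\tau=\tau_{k-1}(H)$.
\par\noindent{\rm(i)} $0\le\Pi\le I$, $\Tr\Pi=k$, and $e_k\Pi$ is a homogeneous polynomial of degree $k$ in the entries of $H$.
\par\noindent{\rm(ii)} $H\ge(\tau/k)\Pi$.
\par\noindent{\rm(iii)} If $\omega\in\TT^n$ and $Q=I-\omega\omega^*/n$, then $\tau_{k-1}(QHQ)\ge\tau(1-\omega^*\Pi\omega/n)$.
\end{lem}
\begin{proof}
Choose a $k$-element subset of $\{1,\ldots,n\}$ with probability proportional to the product of its $\lambda_i$. Then $\pi_j$ is the probability that it contains $j$. This and the identity $e_k\Pi=\sum_{l=1}^k(-1)^{l-1}e_{k-l}H^l$ prove (i).

For (ii), note that
\[
 ke_k=\sum_{|J|=k-1}\Bigl(\prod_{i\in J}\lambda_i\Bigr)\sum_{j\notin J}\lambda_j\ge\tau e_{k-1}.
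\]
Hence $\pi_j\le\lambda_je_{k-1}/e_k\le k\lambda_j/\tau$.

For (iii), first let $j\ge k$. Every $k$-element set omitting $j$ contains an index $i\ge k$ with $i\ne j$. So $e_k^{(j)}\le(\tau-\lambda_j)e_{k-1}^{(j)}$. Since $e_k=\lambda_je_{k-1}^{(j)}+e_k^{(j)}$, we get $\tau\pi_j\ge\lambda_j$. For $j<k$ we have $\pi_j-\pi_k=(\lambda_j-\lambda_k)e_{k-1}^{(j,k)}/e_k\ge0$. Let $\widetilde H$ be obtained from $H$ by replacing each $\lambda_j$ by $\min(\lambda_j,\lambda_k)$. We have shown that $\widetilde H\le\tau\Pi$. Also $\widetilde H\le H$ and $\Tr\widetilde H=\tau+(k-1)\lambda_k$. Therefore
\[
 \tau_{k-1}(QHQ)\ge\tau_{k-1}(Q\widetilde HQ)\ge\Tr(Q\widetilde HQ)-(k-1)\lambda_k
 =\tau-\frac{\omega^*\widetilde H\omega}n,
\]
which gives (iii).
\end{proof}

\subsection{Moment bounds for random phases}\label{a2}
\begin{lem}\label{uniform}
Let $k\ge2$ and $q=\lceil3p\log k\rceil\le k/4$. Let $B_a$ be a matrix with $n$ columns which is linear in $a\in\C^p$ and has rank at least $k$ for every $a\ne0$. Put $f_a(\omega)=\omega^*\Pi_k(B_a^*B_a)\omega-k$. Then
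\[
 \Bigl(\E_\omega\max_a|f_a|^{2q}\Bigr)^{1/(2q)}\le5\sqrt{kq}.
\]
\end{lem}
\begin{proof}
First fix $a$, and write $\Pi=\Pi_k(B_a^*B_a)$. Let $z$ be a standard complex normal vector whose coordinates have the phases $\omega_i$, and put $G=z^*\Pi z-k$. Since $\E|z_i|=\sqrt\pi/2$ and $\E|z_i|^2=1$, we have $\E(G\mid\omega)=(\pi/4)f_a$. For $|t|\le1/2$,
\[
 \log\E e^{tG}=\sum_j\{-\log(1-t\pi_j)-t\pi_j\}\le kt^2 .
\]
Use $|G|^{2q}\le\{2q/(et)\}^{2q}(e^{tG}+e^{-tG})$ with $t=\sqrt{q/k}$. By Jensen's inequality,
\[
 (\E_\omega|f_a|^{2q})^{1/(2q)}\le\frac4\pi\sqrt{\frac8e}\,\sqrt{kq}\le2.2\sqrt{kq}.
\]

By Lemma~\ref{eigen}(i), $\{e_k(B_a^*B_a)f_a\}^q$ is a polynomial in the coordinates of $a$ and their conjugates, of degree at most $kq$ in each. Its coefficients are continuous functions of $\omega$. So all the functions $f_a^q$ lie in one space of continuous functions on $\TT^n$, of dimension at most $(kq+1)^{2p}\le k^{4p}$. If $(\phi_l)$ is an orthonormal basis of this space in $L^2(\PP_\omega)$, then
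\[
 |f_a(\omega)|^{2q}\le(\E_\omega|f_a|^{2q})\sum_l|\phi_l(\omega)|^2 .
\]
Hence $\E_\omega\max_a|f_a|^{2q}\le k^{4p}(2.2\sqrt{kq})^{2q}$. It remains to note that $k^{2p/q}\le e^{2/3}<2$.
\end{proof}

\begin{lem}\label{student}
Let $n\ge10$ and fix $V_1,\ldots,V_n$. Put $V=n^{-1}\sum_i\omega_iV_i$, $\hat s=n^{-2}\sum_i\|\omega_iV_i-V\|^2$ and $F=\|V\|^2/\hat s$, with $F=0$ if $\hat s=0$. Then $\E_\omega F^2\le C$ for an absolute constant $C$.
\end{lem}
\begin{proof}
We may assume that $n^{-2}\sum_i\|V_i\|^2=1$. Then $x=\|V\|^2$ is a convex combination of variables $|z^*\omega|^2$ with unit vectors $z$. The multinomial expansion gives $\E_\omega|z^*\omega|^{2j}\le j!$, and so $\E_\omega x^j\le j!$. Since $\hat s=1-x/n$, we have $F\le2x$ when $x\le n/2$. Also $\PP_\omega(x>n/2)\le Cn^{-8}$.

Let $0<t\le1/2$. If $F\ge n^2/t^2$, then $\|\omega_iV_i-V\|\le t\|V\|$ for every $i$. Hence $\|V_i\|\ge\|V\|/2>0$ and $\|\omega_iV_i-\omega_1V_1\|\le4t\|V_i\|$. Given $\omega_1$, this confines each of $\omega_2,\ldots,\omega_{10}$ to a set of diameter at most $8t$. Thus $\PP_\omega(F\ge n^2/t^2)\le Ct^9$, and consequently $\E_\omega F^4\le Cn^8$. Therefore
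\[
 \E_\omega F^2\le4\E_\omega x^2+\{\E_\omega F^4\cdot\PP_\omega(x>n/2)\}^{1/2}\le C .\qedhere
\]
\end{proof}

\subsection{Lattice weights for the real case}\label{a3}
For $k\in\ZZ^n$, let $\bar k$ be the average of its coordinates.

\begin{lem}\label{lattice}
There are functions $w_0:\ZZ^n\to(0,\infty)$ and $w_1:\ZZ\times\ZZ^n\to\R$, with $w_0(\nu)$ and $w_1(t,\nu)$ even in each $\nu_i$, and an absolutely summable real sequence $(\beta_j)_{j\in\ZZ}$ with $\beta_0>0$, such that
\par\noindent{\rm(i)} $\sum_\nu w_0(\nu)(1+\|\nu\|)^6<\infty$ and $|w_1(t,\nu)|\le w_0(\nu)/(1+t^2)$;
\par\noindent{\rm(ii)} $\sum_t(\bar k-t)w_0(k-t\one)=0$ for every $k\in\ZZ^n$;
\par\noindent{\rm(iii)} $\sum_t(\bar k-t)w_1(t,k-t\one)$ equals $\beta_j$ if $k=j\one$, and equals zero if $k$ is not a multiple of $\one$.
\end{lem}
\begin{proof}
Let $\psi$ be the square of the Fourier transform of a nonzero smooth radial function on $\R^n$ which is nonnegative and supported in the ball of radius $n^{-1/2}$. Then $\psi$ is a nonnegative radial Schwartz function with $\psi(0)>0$. For $R\ge1$, the Schwartz function
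\[
 t\mapsto(\bar k-t)\psi\bigl((k-t\one)/R\bigr),\qquad t\in\R,
\]
has its angular frequencies in $[-2,2]$. By Poisson summation, its sum over $\ZZ$ equals its integral. The integral is zero, because the function is odd about $\bar k$. Hence
\[
 w_0(\nu)=\sum_{j\ge0}2^{-j(n+7)}\psi(2^{-j}\nu)
\]
satisfies (ii). Its sixth moment is finite, since $\sum_\nu(1+\|\nu\|)^6\psi(\nu/R)\le CR^{n+6}$. Keeping a single term, with $2^j$ comparable to a large multiple of $1+\|\nu\|$, shows that
\begin{equation}\label{tail}
 w_0(\nu)\ge C^{-1}(1+\|\nu\|)^{-(n+7)} .
\end{equation}

We next construct smooth real functions $f(\vartheta,x)$ on $\R\times\R^n$ and $\beta(\vartheta)\ge0$ on $\R$, which are $2\pi$-periodic in each variable, such that $\beta\not\equiv0$ and, for every $\epsilon\in\{-1,1\}^n$,
\begin{equation}\label{neumann}
 \epsilon'\nabla_xf(\vartheta,x)=\beta(\vartheta)\qquad\text{whenever }\epsilon'x\equiv\vartheta\pmod{2\pi}.
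\end{equation}
Call $\epsilon$ \emph{active} at $(\vartheta,x)$ if this congruence holds. Suppose that, for some set $\mathcal A$ of sign vectors, the equations $\epsilon'z=1$ $(\epsilon\in\mathcal A)$ have no solution $z\in\R^n$. Then there are integers $l_\epsilon$ with $\sum_{\mathcal A}l_\epsilon\epsilon=0$ and $\sum_{\mathcal A}l_\epsilon\ne0$. All members of $\mathcal A$ can be active together only if $\vartheta\sum_{\mathcal A}l_\epsilon\in2\pi\ZZ$. There are finitely many sets $\mathcal A$. So there is a nondegenerate compact interval $J\subset(0,2\pi)$ such that the equations belonging to the active vectors are solvable at every point with $\vartheta\in J$.

At such a point $(\vartheta_0,x_0)$ choose a solution $z$, and use the local coordinate $y=x-x_0-(\vartheta-\vartheta_0)z$. In a small neighbourhood, a vector $\epsilon$ is active exactly when it is active at $(\vartheta_0,x_0)$ and $\epsilon'y=0$. Let $\phi\ge0$ be a smooth function of $\|y\|^2+(\vartheta-\vartheta_0)^2$ which is positive at $(\vartheta_0,x_0)$ and supported in this neighbourhood, and let $h=z'y$ there. Wherever $\epsilon$ is active in the neighbourhood,
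\[
 \epsilon'\nabla_x\phi=0,\qquad \epsilon'\nabla_xh=1 .
\]
By compactness there are finitely many such pairs $(\phi_l,h_l)$ with $\sum_l\phi_l>0$ on $J\times(\R/2\pi\ZZ)^n$. Take a smooth nonzero $\beta\ge0$ supported, modulo $2\pi$, in the interior of $J$. Then $f=\beta\sum_l\phi_lh_l/\sum_l\phi_l$, extended by zero, satisfies (\ref{neumann}). The conditions (\ref{neumann}) are preserved by sign changes of the coordinates of $x$. After averaging over these, we may assume that $f$ is even in each $x_i$.

Write $f=\sum_{t,\nu}f_{t,\nu}\exp\{\sqrt{-1}(t\vartheta+\nu'x)\}$. Taking $\epsilon=\one$ and $\vartheta=\one'x$ in (\ref{neumann}), we get
\[
 \sum_{t,\nu}\sqrt{-1}\,n\bar\nu f_{t,\nu}\exp\{\sqrt{-1}(t\one+\nu)'x\}=\beta(\one'x).
\]
Put $w_1(t,\nu)={\rm Re}(\sqrt{-1}\,nf_{t,\nu})$, and let $\beta_j$ be the real part of the $j$-th Fourier coefficient of $\beta$. Then $\beta_0>0$, and comparison of coefficients gives (iii). Since $f$ and $\beta$ are smooth, their coefficients decrease faster than any power. By (\ref{tail}), the bound on $w_1$ in (i) holds once $f$ and $\beta$ are multiplied by a small positive constant.
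\end{proof}

\end{document}
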